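# On Integrality Gaps for Cut Polytopes of Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos found minor-closed families of graphs on which the max-cut problem is solved exactly by the valid inequalities that involve at most five nodes. We study how much is gained by allowing $k$ nodes, when edge weights are non-negative. For graphs of treewidth at most $w$, with $w\ge 8$ fixed, we show that the worst relative error of the resulting linear program is of order $(\log k)^{-1/(\lfloor w/2\rfloor-1)}$, up to a power of $\log\log k$. For graphs with no $K_6$ minor the worst error is $\Omega(1/\log k)$, whereas it is known to be zero for graphs with no $K_5$ minor. Both lower bounds survive the addition of the semidefinite constraint and of all gap, odd bicycle wheel and 2-circulant inequalities. We also show that the error tends to zero on every proper minor-closed family.

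**Keywords.** Max-cut, cut polytope, graph minor, treewidth, integrality gap.

**AMS subject classification.** 90C27, 90C57, 05C83.

## 1 Introduction

In the *max-cut problem* (MCP), one seeks a cut of largest weight in an edge-weighted graph $G$. This amounts to optimising over the *cut polytope* $\mathrm{CUT}(G)$, whose vertices are the incidence vectors of the cuts [7]. A standard way to bound the optimum is to introduce a variable for every pair of nodes, and impose a family $F$ of inequalities valid for the cut polytope of the complete graph.

Kaparis, Letchford and Mourtos [13] call $G$ *$F$-friendly* if this relaxation projects onto $\mathrm{CUT}(G)$. Let $F_k$ consist of all valid inequalities that involve at most $k$ nodes. The $F_3$-friendly graphs are those with no $K_5$ minor [4, 5], and several larger minor-closed families are shown in [13] to be $F_5$-friendly. One motivation there was to find a polyhedral counterpart of a theorem of Kamiński [12]: the MCP is polynomially solvable on $H$-minor-free graphs whenever $H$ has crossing number at most one.

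We ask how far one can get by increasing $k$. For a family $\mathcal G$ of graphs, let $\mathrm{gap}_k(\mathcal G)$ be the worst relative error of the bound given by $F_k$, over all graphs in $\mathcal G$ with non-negative weights. Let $\mathcal T_w$ be the family of graphs of treewidth at most $w$. This family excludes a planar grid as a minor, so Kamiński's theorem applies to it. Our main result is that, for every fixed $w\ge8$,

$$\Omega\left(\Big(\frac1{\log k}\Big)^{1/j}\right)\;\le\;\mathrm{gap}_k(\mathcal T_w)\;\le\;O\left(\Big(\frac{\log\log k}{\log k}\Big)^{1/j}\right),\qquad j=\lfloor w/2\rfloor-1. \tag{1}$$

Thus, although the MCP on $\mathcal T_w$ is easily solved by dynamic programming, guaranteeing a relative error of $\varepsilon$ requires inequalities on $\exp(\Omega(\varepsilon^{-j}))$ nodes. The exponent $j$ is best possible.

Slow convergence begins as soon as the excluded clique is larger than $K_5$. We prove a lower bound of $\Omega(1/\log k)$ for graphs that become planar on deleting one node, and such graphs have no $K_6$ minor. In the other direction, the gap for $K_t$-minor-free graphs is $O((\log k)^{-1/(2t-2)})$ for fixed $t$.

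It is suggested in [13] that one should next use the odd bicycle wheel and 2-circulant inequalities. Our lower bounds still hold after adding both families, with their switchings, together with the semidefinite constraint and all gap inequalities.

The sections are arranged as follows. Subsection 1.1 fixes notation, and Section 2 recalls earlier work. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 lists what remains open.

### 1.1 Notation and terminology

A cut is represented by a vector $s\in\{\pm1\}^V$, and we call $s_v$ the *spin* of $v$. For $A\subseteq V$, we write $\chi_A=\prod_{v\in A}s_v$. Logarithms are to base two. Asymptotic bounds on gaps refer to $k\to\infty$ with $w$ or $t$ fixed.

A vector $x$ indexed by pairs of nodes is identified with the symmetric matrix $Y$ that has unit diagonal and $Y_{uv}=1-2x_{uv}$. A distribution on $\{\pm1\}^T$ *realises $Y$ on $T$* if $\mathbb E[s_us_v]=Y_{uv}$ for all $u,v\in T$. We call $Y$ *$k$-local* if it can be realised on every set of at most $k$ nodes. This holds exactly when $x$ satisfies $F_k$.

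Given $G=(V,E)$ and non-zero weights $c\in\mathbb R_+^E$, let $\mathrm{mc}(G,c)$ be the maximum weight of a cut. Let $\mathrm{lp}_k(G,c)$ be the maximum of $\sum_{e\in E}c_ex_e$ subject to $F_k$. Then

$$\mathrm{gap}_k(\mathcal G)=\sup_{G\in\mathcal G,\;c}\ \frac{\mathrm{lp}_k(G,c)}{\mathrm{mc}(G,c)}-1 .$$

A *tree decomposition* of $G$ is a tree of node sets, called *bags*, such that every edge lies in a bag and the bags containing any given node form a non-empty subtree. We have $G\in\mathcal T_w$ if there is one whose bags have at most $w+1$ nodes. The *treedepth* of $G$ is the least number of levels in a rooted forest on $V$ such that every edge of $G$ joins a node to an ancestor. An *apex graph* is one that can be made planar by deleting a node.

## 2 Literature Review

We recall some valid inequalities in Subsection 2.1, results on hierarchies in Subsection 2.2, and results on minor-closed families in Subsection 2.3.

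### 2.1 Valid inequalities

Three families will be needed.

- For $b\in\mathbb R^V$, let $\gamma(b)$ be the minimum of $|b^Ts|$ over $s\in\{\pm1\}^V$. The *gap* inequalities [14] can be written as $b^TYb\ge\gamma(b)^2$. They imply that $Y$ is positive semidefinite (psd). They also imply the odd clique and hypermetric inequalities, and both families (3) and (4) of [13].
- For odd $p\ge3$, let $DW_p$ be a circuit on $p$ nodes together with two adjacent hubs, each joined to the whole circuit. The *odd bicycle wheel* inequality [5] is $x(E(DW_p))\le2p$.
- For $p\ge5$ with $p\equiv1\pmod4$, let $C_p^2$ be the square of a circuit on $p$ nodes. The *2-circulant* inequality [16] is $x(E(C_p^2))\le3(p-1)/2$.

*Switching* means negating the spins of a set of nodes. We define $\mathrm{gap}_k^+$ in the same way as $\mathrm{gap}_k$, but with these three families and all their switchings added to $F_k$. Clearly $\mathrm{gap}_k^+\le\mathrm{gap}_k$.

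Odd bicycle wheel inequalities define facets of cut polytopes of complete graphs [5, 7]. It follows that $\mathrm{gap}_k(\mathcal T_4)>0$ for all $k$. However, a point satisfying $F_k$ violates them by a relative amount of only $O(1/k)$, as the proof of Lemma 1 will show.

### 2.2 Hierarchies

Adding $F_k$ to the psd constraint gives the *exact subgraph hierarchy* of Adams *et al.* [1], which Gaar and Rendl [9] studied computationally. Our bounds apply to this hierarchy as well. We know of no earlier determination of its rate of convergence on $\mathcal T_w$.

The Sherali–Adams hierarchy is stronger than $F_k$, since its local distributions must agree on all common marginals, and not just on pairs. Even so, its integrality ratio on general graphs is 2 at every fixed level [6]. Such examples cannot help us, because Sherali–Adams is exact on $\mathcal T_w$ once it uses sets of $w+1$ nodes [18].

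### 2.3 Minor-closed families

Dvořák and Sereni [8] showed that a graph in $\mathcal T_w$ can be reduced to treedepth $O(a^w)$ by deleting a random set that contains each node with probability at most $1/a$. The exponent $w$ is optimal. For $K_t$-minor-free graphs, the same statement holds with treedepth $O(a^{t-1})$, where the constant depends only on $t$; see Hodor *et al.* [10, Theorem 9.1]. The nested trees in Subsection 3.3 and the periodic restarts in Subsection 4.2 are modelled on [8]. Note, however, that the exponent $j$ in (1) is only about $w/2$.

Romero, Wrochna and Živný [17] proved that weighted graphs in a proper minor-closed family can be approximated by weighted graphs of bounded size, for the purposes of maximum constraint satisfaction. This is the closest precedent we know for the qualitative fact that the gap tends to zero.

## 3 Lower Bounds

We will construct a linear system that is far from solvable, although any $k$ of its equations can be satisfied. Its variables are stored as expectations of products of four spins, which the relaxation does not record. Subsections 3.1 and 3.2 convert such a system into an MCP instance, and Subsection 3.3 gives the system. The two applications follow in Subsections 3.4 and 3.5.

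### 3.1 Witnesses

For $q(s)=q_0+\sum_{uv\in E}q_{uv}s_us_v$, write $q(Y)=q_0+\sum_{uv\in E}q_{uv}Y_{uv}$.

**Definition 1** *A $(k,W)$-witness on $G$ is a pair $(q,Y)$ such that $\sum_{uv\in E}|q_{uv}|\le W$, the matrix $Y$ is psd and $k$-local, $q(Y)=0$, and $q(s)\ge1$ for all $s\in\{\pm1\}^V$.*

We first show that a slight shrinking takes care of the additional inequalities.

**Lemma 1** *Let $Y$ be psd and $k$-local, with $k\ge3$, and put $\eta=3/k$. Then $Y'=(1-\eta)Y+\eta I$ is $k$-local and satisfies all inequalities of Subsection 2.1 and their switchings.*

**Proof.** Uniform spins realise $I$, so $Y'$ is $k$-local. The hypotheses are invariant under switching, so it is enough to treat unswitched inequalities. Note that $x'_e=(1-\eta)x_e+\eta/2$.

For a bicycle wheel, we may assume that $p+2>k$. Each triangle has $x$-weight at most 2. Summing over the $2p$ triangles that contain exactly one hub, and bounding the hub edge by 1, gives $x(E(DW_p))\le2p+1$. Hence $x'(E(DW_p))\le2p+1-\eta(p+1)/2\le2p$.

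For a 2-circulant, we may assume that $p>k$. Sum over the $p$ triangles of consecutive nodes, and add $x_e\le1$ for the $p$ chords. This gives $x(E(C_p^2))\le3p/2$. Hence $x'(E(C_p^2))\le3p/2-\eta p/2\le3(p-1)/2$.

Finally, take $b\in\mathbb R^V$ and put $\gamma=\gamma(b)$. If $b^Tb\ge k\gamma^2$, then $b^TY'b\ge\eta\, b^Tb\ge\gamma^2$. Otherwise, write $b=b'+b''$, where $b'$ retains the entries of absolute value at least $\gamma$. There are fewer than $k$ of these, so $b'^TY'b'\ge\gamma(b')^2$.

Choose $s$ with $b'^Ts=\gamma(b')$ and $b''^Ts=\|b''\|_1$, and negate the spins in the support of $b''$ one at a time. Each step changes $b^Ts$ by less than $2\gamma$, so $b^Ts$ cannot jump over the interval $(-\gamma,\gamma)$. Thus $\gamma(b')-\|b''\|_1\ge\gamma$. The triangle inequality for the seminorm defined by $Y'$ now gives $(b^TY'b)^{1/2}\ge\gamma(b')-\|b''\|_1\ge\gamma$. □

**Lemma 2** *Let $\mathcal G$ be closed under subdividing edges. If some $G\in\mathcal G$ has a $(k,W)$-witness and $k\ge\max\{3,12W\}$, then $\mathrm{gap}_k^+(\mathcal G)\ge1/(8W)$.*

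**Proof.** Subdivide each edge $uv$ having $q_{uv}<0$ by a node $u'$. Replace its term by $|q_{uv}|(1+s_us_{u'}+s_{u'}s_v)$. The new term is at least the old one, with equality when $s_{u'}=-s_u$. Extending $Y$ by the rule $s_{u'}=-s_u$ gives a $(k,2W)$-witness whose edge coefficients $c_e$ are non-negative.

Since $q$ equals a constant minus $2c^Tx$, the point $Y$ has objective value at least $\mathrm{mc}+1/2$. Passing to $Y'$ changes each $x_e$ by at most $3/(2k)$, and so loses at most $3W/k\le1/4$. Finally, $\mathrm{mc}\le2W$. □

### 3.2 Hiding linear equations

Given five signs $\alpha,\beta,\gamma,\delta,\mu$, consider the *penalty*

$$(\alpha+\beta+\gamma-\delta-2\mu)^2 .$$

It is either zero or at least 4. It can be made zero by a choice of $\mu$ if and only if $\delta=\alpha\beta\gamma$. We call it a *gate* for the relation $\delta=\alpha\beta\gamma$, and we call $\mu$ its *helper*. Every gate has its own helper node. When the penalty vanishes, the helper is a *linear* function of the other four spins.

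Let $U$ be a set of *core* nodes. We consider systems of equations

$$m_{e1}+m_{e2}+m_{e3}=r_e,\qquad m_{ei}=\pm\chi_{A_{ei}},\quad r_e\in\mathbb R. \tag{2}$$

Here $A_{e1},A_{e2},A_{e3}$ are four-element subsets of $U$, not necessarily distinct, that have at least two nodes in common. A distribution on $\{\pm1\}^U$ is *quiet* if $\mathbb E[s_us_v]=0$ for all $u\ne v$, and $\mathbb E[\chi_A\chi_{A'}]=0$ whenever $A\ne A'$ occur in the same equation.

We attach a *gadget* to each equation, dropping the index $e$. Let $g,g'$ be the spins of two common nodes, and put $\pi_i=gg'm_i$. Thus $\pi_i$ is a signed product of two core spins. The gadget has new spins $\rho$ and $\tau_i,\alpha_i,\beta_i,\varphi_i,\psi_i$ for $i=1,2,3$. It has nine gates, for the relations

$$\alpha_i=\rho\pi_i,\qquad\varphi_i=\beta_i\rho\tau_i,\qquad\psi_i=gg'\tau_i .$$

Let $P_e$ be the sum of their penalties and of $(\sum_i\alpha_i-\sum_i\beta_i)^2$. The *graph of the system* has a clique on the nodes of each of these squares, together with the edges $\varphi_i\psi_i$.

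The spins $\rho$ and $\tau_i$ will be random masks, so that no two spins reveal an individual $\mathbb E[m_i]$. This idea comes from the private circuits of Ishai, Sahai and Wagner [11].

**Lemma 3** *Let $k\ge1$, and suppose that a system (2) has the following properties.*

*(a) Any $k$ or fewer of its equations hold in expectation under some quiet distribution.*

*(b) There are multipliers $\lambda_e$ such that $\sum_e\lambda_e(m_{e1}+m_{e2}+m_{e3}-r_e)=1$ identically.*

*Then its graph has a $(k,C\sum_e|\lambda_e|)$-witness, where $C$ is an absolute constant.*

**Proof.** Let $q=\sum_eq_e$, where

$$q_e=\lambda_e\Big(\sum_i\varphi_i\psi_i-r_e\Big)+2|\lambda_e|P_e .$$

The bound on the coefficients is clear. If $P_e=0$, then $\sum_i\varphi_i\psi_i=\rho gg'\sum_i\alpha_i=\sum_im_i$. Otherwise $P_e\ge4$, while these two sums differ by at most 6. In both cases $q_e\ge\lambda_e(\sum_im_i-r_e)$. Hence $q\ge1$ by (b).

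Extend any quiet distribution to all nodes as follows. Independently in each gadget, choose $\rho,\tau_1,\tau_2,\tau_3\in\{\pm1\}$ and $R\in\mathbb Z_3$ uniformly. Put $\alpha_i=\rho\pi_i$ and $\beta_i=\alpha_{i+R}$, and let the gates determine the remaining spins. All penalties then vanish.

By the linearity of the helpers, every spin has the form $s_v=L_v+\xi_v$, where $L_v$ is a fixed linear combination of core spins. For a core node, $\xi_v=0$. For a gadget node, $\xi_v$ is a fixed linear combination of the terms

$$\rho,\quad\rho\pi_i,\quad\rho\pi_{i+R},\quad\tau_i,\quad\tau_igg',\quad\tau_i\pi_{i+R}\qquad(i=1,2,3). \tag{3}$$

Each term contains exactly one mask. It is therefore uncorrelated with the core spins, and with all terms having a different mask, including those of other gadgets.

Now multiply two terms having the same mask. By quietness, $gg'$ and each $\pi_i$ have mean zero. Also, $\mathbb E[\pi_i\pi_l]=\mathbb E[m_im_l]$ is zero if $A_i\ne A_l$, and is a fixed sign otherwise. By conditioning on $R$, these facts determine the mean of every such product except $gg'\pi_{i+R}$. That product has mean $\frac13\sum_l\mathbb E[m_l]$. Consequently, the matrix $\Xi_e=(\mathbb E[\xi_u\xi_v])$, indexed by the nodes of gadget $e$, is the same for all quiet distributions that satisfy equation $e$ in expectation.

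Let $Y$ be the Gram matrix of the coefficient vectors of the $L_v$, plus the block-diagonal matrix formed by the $\Xi_e$. Then $Y$ is psd. Moreover, the extension of a quiet distribution realises $Y$ on the union of $U$ and the gadgets of all equations that it satisfies in expectation. Any $k$ nodes meet at most $k$ gadgets, so $Y$ is $k$-local by (a). Applying the same observation to the single equation $e$ gives $q_e(Y)=0$. □

### 3.3 A locally solvable system

Fix $a=2^h$ with $h\ge2$. We define homogeneous linear systems $S_1,S_2,\ldots$, whose variables are indexed by binary words. The *outputs* of $S_j$ are the variables $z_u$ with $|u|=a^j$.

The system $S_1$ consists of the equations

$$3z_\emptyset=0,\qquad y_{t0}+y_{t1}-z_t=0\quad(|t|<a),\qquad z_t-2y_t=0\quad(1\le|t|\le a).$$

For $j\ge2$, put $d=a^{j-1}$. The system $S_j$ has a variable $z_t$ for each word $t$ with $|t|\in\{0,d,\ldots,ad\}$, and the equation $3z_\emptyset=0$. For each such $t$ with $|t|<ad$, it contains a fresh copy of $S_{j-1}$, whose outputs we call $y^0_{t,u}$, for $|u|=d$. For each of these pairs $t,u$, it also contains

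$$2y^i_{t,u}-y^{i-1}_{t,u}=0\quad(1\le i\le h),\qquad z_{tu}-z_t-y^h_{t,u}=0. \tag{4}$$

Every left-hand side is a sum of three signed variables, with repetition allowed.

**Lemma 4** *The average of the outputs of $S_j$ is a linear combination of the left-hand sides, with multipliers of total absolute value at most $j(2a+1)$.*

**Proof.** In $S_1$, we have

$$\tfrac12(z_{t0}+z_{t1})-z_t=(y_{t0}+y_{t1}-z_t)+\tfrac12(z_{t0}-2y_{t0})+\tfrac12(z_{t1}-2y_{t1}).$$

Average over the words of each length, sum over the $a$ lengths, and add $z_\emptyset$. The multipliers total at most $2a+1$.

For $j\ge2$, we have

$$z_{tu}-z_t=(z_{tu}-z_t-y^h_{t,u})+\sum_{i=1}^h2^{i-h-1}(2y^i_{t,u}-y^{i-1}_{t,u})+\frac{y^0_{t,u}}a .$$

Average over $u$ and over the words $t$ of one length. By induction, the result is a combination with total at most $2+(j-1)(2a+1)/a$. Summing over the $a$ lengths and adding $z_\emptyset$ completes the proof. □

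The next lemma uses the halving strategy from online learning [15].

**Lemma 5** *Let $D=a^j$. For any set $T$ of at most $2^{D/4}$ words of length $D$, the system $S_j$ has a solution with all variables in $[-1,1]$ and $z_u=1/2$ for all $u\in T$.*

**Proof.** Call a function $M$ on words of length at most $D$ *admissible* if $M(\emptyset)=0$ and, whenever $|t|<D$,

$$M(t)=\tfrac12(M(t0)+M(t1)),\qquad|M(t0)-M(t)|\le1/D.$$

We claim that every admissible $M$ gives a solution in $[-1,1]$ with $z_t=M(t)$. For $j=1$, take $y_t=M(t)/2$. For $j\ge2$, the function $u\mapsto a(M(tu)-M(t))$ is admissible for $S_{j-1}$. Use it in the copy belonging to $t$, and put $y^i_{t,u}=2^{-i}y^0_{t,u}$. This proves the claim.

Now define $M$, starting from $M(\emptyset)=0$. If $M(t)=1/2$, give both children of $t$ the value $1/2$. Otherwise, add $1/D$ at the child that is a prefix of more words in $T$, breaking ties arbitrarily, and subtract $1/D$ at the other child.

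On the way to a word in $T$, each subtraction at least halves the number of words of $T$ that remain possible. There are therefore at most $D/4$ subtractions. If the value $1/2$ were never reached, the final value would be at least $3/4-1/4=1/2$. This is impossible, since $1/2$ is a multiple of the step $1/D$. □

To put the system in the form (2), we need to place its variables on sets of nodes.

**Definition 2** *A layout of $S_j$ assigns distinct four-element sets of core nodes to the variables, and colours these sets with at most 64 colours, so that:*

*(L1) the sets in any one equation have at least two common nodes;*

*(L2) the symmetric difference of two or more sets of one colour has at least four nodes, and is not an assigned set;*

*(L3) if $A\ne A'$ occur in one equation, then $A\triangle A'$ is not the symmetric difference of one or more sets of one colour.*

Given a layout, add to $S_j$ the equation $3z_u=3/128$ for every output, and replace each variable by the monomial $\chi_A$ of its set. By (L1), we obtain a system (2). We call its graph the *graph of the layout*.

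**Proposition 1** *The graph of a layout of $S_j$ has a $(2^{a^j/4},C'ja)$-witness, where $C'$ is an absolute constant.*

**Proof.** We apply Lemma 3. Lemma 4 and the added equations express the average output as both $0$ and $1/128$. This gives (b), with $\sum_e|\lambda_e|\le128(j(2a+1)+1)$.

For (a), take at most $2^{a^j/4}$ equations. Let $T$ index the added equations among them, and take the solution from Lemma 5. Write $z_A$ for the value of the variable placed on $A$. Consider the non-negative function

$$\frac1{64}\sum_{\kappa=1}^{64}\ \prod_{A\text{ of colour }\kappa}(1+z_A\chi_A).$$

By (L2), its constant term is 1. It is therefore a density relative to the uniform distribution, and the mean of any monomial is its coefficient in the expansion. By (L2) and (L3), this distribution is quiet and has $\mathbb E[\chi_A]=z_A/64$ for every assigned set $A$. The chosen equations thus hold in expectation. □

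### 3.4 Graphs of bounded treewidth

**Theorem 1** *Fix $w\ge8$ and let $j=\lfloor w/2\rfloor-1$. Then $\mathrm{gap}_k^+(\mathcal T_w)=\Omega((\log k)^{-1/j})$.*

**Proof.** We construct a layout of $S_j$ whose graph has treewidth at most $\max\{2j+2,8\}\le w$.

*The sets.* Every set consists of two fixed nodes $g,g'$ and a *pair* of other nodes, so (L1) holds. One node of each pair is called its *head*. In every copy of every $S_i$, pairs are assigned as follows.

- The variable $z_\emptyset$ receives two new nodes, either being its head.
- In $S_1$, if $z_t$ has the pair $\{v,v'\}$, then $y_{t0}$ and $y_{t1}$ receive $\{v,v''\}$ and $\{v',v''\}$. Here $v''$ is new, and is the head of both.
- Each remaining variable has a *predecessor*. This is $y_t$ for $z_t$ in $S_1$, and it is $y^{i-1}_{t,u}$ for $y^i_{t,u}$ and $y^h_{t,u}$ for $z_{tu}$ in (4). The variable receives the head of its predecessor and a new node, which is its own head.

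Let $H$ be the graph whose edges are these pairs. A node $v''$ from the second rule lies in the pairs of $y_{t0},y_{t1},z_{t0},z_{t1}$, and in at most two pairs at the next level. Every other node lies in at most two pairs. So $H$ has maximum degree at most 6.

*The colours.* Say that two variables *conflict* if they share an equation, or if their pairs intersect or are joined by an edge of $H$. Order the variables as they are introduced, with $z_t$ before the copy belonging to $t$. Each variable then shares an equation with at most two earlier ones. It has at most $2\cdot5+2\cdot25=60$ conflicts of the other kinds. Greedy colouring therefore separates all conflicting variables with at most 64 colours.

Each colour class is an induced matching of $H$. The symmetric difference of $l$ sets of one colour consists of $l$ disjoint pairs, together with $g,g'$ if $l$ is odd. This gives (L2). If it equals $A\triangle A'$ for assigned sets $A\ne A'$, then $l=2$. As the matching is induced, the two sets are $A$ and $A'$ themselves, so these do not share an equation. This gives (L3).

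*The core.* We claim that $H$ has a tree decomposition with bags of size at most $2j+1$, in which the pairs of each equation lie in a common bag. For $S_1$, each equation after the first introduces one new node, and its other nodes form the pair of an earlier variable. Bags of size 3 therefore suffice.

For $j\ge2$, form a piece for each $t$ that has a copy of $S_{j-1}$. Start with the decomposition of that copy. For each of the variables $y^1_{t,u},\ldots,y^h_{t,u},z_{tu}$ in turn, attach a bag consisting of its head and the pair of its predecessor. Then add the pair of $z_t$ to every bag of the piece. Finally, join the piece of $tu$, if there is one, to the bag made for $z_{tu}$. The claim follows. Adding $g,g'$ everywhere gives bags of size at most $2j+3$.

*The gadgets.* The pairs of an equation lie in a set $N$ of at most three nodes, with the sole exception of the pair of $z_t$ in (4). Number the terms so that an exceptional pair comes first, and let $N_1$ be the first pair. To a bag containing the equation, attach the path of bags

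$$\{g,g',\rho,\alpha_1\}\cup N\cup N_1,\qquad\{g,g',\rho,\alpha_1,\alpha_2,\alpha_3\}\cup N,\qquad\{g,g',\rho,\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3\}.$$

Attach the three bags $\{g,g',\rho,\beta_i,\tau_i,\varphi_i,\psi_i\}$ to the last of these. For each gate, attach the bag of its five nodes to a bag containing the four that are not its helper. All new bags have at most nine nodes, which proves the bound on the treewidth.

For large $k$, let $a$ be the least power of two with $a^j\ge4\log k$. Proposition 1 gives a $(k,W)$-witness with $W=O((\log k)^{1/j})$. Since $\mathcal T_w$ is closed under subdivision, Lemma 2 applies. □

### 3.5 Graphs with no $K_6$ minor

Barahona [3] showed that the MCP is $\mathcal{NP}$-hard on apex graphs. Crossover gadgets are a standard tool for planar problems of this kind. We need one that also preserves locality.

**Lemma 6** *Suppose that $G$ has a $(2k,W)$-witness, and a straight-line drawing in general position with at most $\ell$ crossings per edge. Then some apex graph has a $(k,C''(\ell+1)W)$-witness, where $C''$ is an absolute constant.*

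**Proof.** Add a node with spin $o$, and orient the edges of $G$. Just after each crossing, place a new node on each of the two edges. At a given crossing, let $\alpha,\beta$ be the spins of the two preceding nodes, and $\alpha',\beta'$ those of the corresponding new nodes. Replace the crossing by spins $f_0,\ldots,f_4$ and gates for

$$\alpha=f_1f_2o,\quad\beta=f_2f_3o,\quad\alpha'=f_3f_4o,\quad\beta'=f_4f_1o,\quad f_0=f_1f_2o,\quad f_0=f_3f_4o .$$

These relations imply $\alpha'=\alpha$ and $\beta'=\beta$.

Draw $f_1f_2f_3f_4$ as a small square around the crossing. Without $o$, each gate is a triangle with its helper drawn inside. The first four triangles point outwards along the two edges, and the last two lie inside the square and meet at $f_0$. Of each original edge, we keep only the segment after its last new node. The resulting graph is planar once $o$ is deleted.

For each edge oriented from $u$ to $v$, replace $s_u$ in the term $q_{uv}s_us_v$ by the last new spin on that edge, if any. For each crossing of edges $e,e'$, add its six penalties, multiplied by $|q_e|+|q_{e'}|$. If the last spin on $uv$ differs from $s_u$, the term falls by at most $2|q_{uv}|$, while the penalties charged to $uv$ total at least $4|q_{uv}|$. So the new function $q'$ is at least 1. Its coefficients satisfy the stated bound.

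Choose $o$, and one mask $\tau$ per crossing, uniformly and independently. Give each new node on an edge the spin of the tail of that edge, and put

$$f_0=\alpha,\qquad f_1=\tau,\qquad f_2=\tau\alpha o,\qquad f_3=\tau\alpha\beta,\qquad f_4=\tau\beta o .$$

All six relations hold, and we choose the helpers so that the penalties vanish. Every spin is now a fixed linear combination of the old spins, $o$, and the spins $f_1,\ldots,f_4$ of the crossings. Let $L$ be the matrix of these combinations.

Let $Z$ be block-diagonal, with the block $Y$, the block $(1)$ for $o$, and a block for $f_1,\ldots,f_4$ at each crossing. If the crossing edges have tails $u,u'$, the last block has unit diagonal, the entry $Y_{uu'}$ for the pairs $f_1f_3$ and $f_2f_4$, and zeros elsewhere. These are the correlations obtained whenever $\mathbb E[s_us_{u'}]=Y_{uu'}$. The matrix $\widehat Y=LZL^T$ is psd.

Each spin depends on at most two old spins. Hence $\widehat Y$ is realised on any $k$ nodes by extending a realisation of $Y$ on at most $2k$ nodes. Each penalty vanishes at $\widehat Y$, being the square of a linear form that $L$ maps to zero. The other terms keep their values, so $q'(\widehat Y)=0$. □

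**Theorem 2** *Let $\mathcal A$ be the family of apex graphs. Then $\mathrm{gap}_k^+(\mathcal A)=\Omega(1/\log k)$.*

**Proof.** Consider $S_1$ together with the added equations for its outputs. Each variable occurs in exactly two equations. Regarding the variables as edges between equations, we obtain a tree $\Gamma$ of maximum degree 3.

Give each equation two core nodes, and assign to each variable the four nodes of its two equations. Then (L1) holds. Colour the edges of $\Gamma$ properly. Sets of one colour are disjoint, which gives (L2). If $A\ne A'$ share an equation, then $A\triangle A'$ consists of the four nodes of two non-adjacent equations. This gives (L3).

Group the two core nodes and the gadget of each equation into a cluster. The clusters have bounded size, and each edge of the graph of the layout lies within a cluster or joins clusters adjacent in $\Gamma$. Take a plane straight-line drawing of $\Gamma$, and place each cluster in general position in a sufficiently small disc around its equation. Two edges can then cross only if they meet a common cluster. So every edge is crossed $O(1)$ times.

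Let $a$ be the least power of two with $a\ge4\log(2k)$. Proposition 1 and Lemma 6 give a $(k,O(\log k))$-witness on an apex graph. Since $\mathcal A$ is closed under subdivision, Lemma 2 applies for large $k$. □

## 4 Upper Bounds

In Theorem 1, each level of recursion costs two units of treewidth, because each hidden variable occupies a pair of nodes. We now show that one node would not be enough. Subsection 4.1 proves that, when the distribution on a set $S$ is fixed, the distributions on all sets $S\cup\{v\}$ can be nearly fixed as well. Subsections 4.2 and 4.3 use this to round a $k$-local matrix to a random cut.

### 4.1 A pinning lemma

Fix a $k$-local matrix $Y$ on $V$. A distribution is *symmetric* if it is invariant under $s\mapsto-s$.

**Definition 3** *A local system $\mathcal D$ assigns to each $T\subseteq V$ a compact convex set $\mathcal D_T$, possibly empty, of symmetric distributions that realise $Y$ on $T$. For $T'\subseteq T$, the marginal on $T'$ of each member of $\mathcal D_T$ must belong to $\mathcal D_{T'}$. The system has order $m$ if $\mathcal D_T\ne\emptyset$ whenever $|T|\le m$.*

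All symmetric realisations together form a local system $\mathcal D^0$ of order $k$. If $k\ge3$ and $|T|\le3$, then $\mathcal D^0_T$ has exactly one member, since odd moments vanish and second moments are prescribed.

For a positive integer $a$, we say that $\mathcal D$ *$a$-pins* $S$ if the following hold for every $S'\subseteq S$:

- the set $\mathcal D_{S'}$ has exactly one member;
- for every node $v$, any two members of $\mathcal D_{S'\cup\{v\}}$ are within total variation distance $1/a$.

The proof below combines Helly's theorem with an energy-increment argument, in the spirit of the dimension-free Helly theorem of Adiprasito *et al.* [2].

**Lemma 7** *Let $|S|\le B<m$, and put $R=2^{3B+1}a^2$. Every local system $\mathcal D$ of order $Rm$ contains a local system of order $m$ that $a$-pins $S$.*

**Proof.** Put $\theta=2^{-B}/a$ and $m_1=m/\theta^2$. For $|T|\le m_1$, consider the convex set of marginals on $S$ of members of $\mathcal D_{S\cup T}$. Any $2^B$ of these sets intersect, since $2^Bm_1+B\le Rm$. They lie in an affine space of dimension less than $2^B$. By Helly's theorem, they have a common point $\mu$. For every $T$, let $\mathcal E_T$ consist of the members of $\mathcal D_{S\cup T}$ with marginal $\mu$ on $S$.

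For $\sigma\in\{\pm1\}^S$, let $\mathbf 1_\sigma$ indicate that the spins on $S$ equal $\sigma$. Given $|T|\le m_1$ and $\nu\in\mathcal E_T$, let $f^\nu_\sigma$ be the orthogonal projection of $\mathbf 1_\sigma$, in $L^2(\nu)$, onto

$$H_T=\mathrm{span}\{s_v:v\in T\}.$$

The inner product on $H_T$ is given by $Y$, so we can regard $H_T$ as a Euclidean space that does not depend on $\nu$. The tuple $f^\nu=(f^\nu_\sigma)_\sigma$ depends linearly on $\nu$, since $\langle f^\nu_\sigma,s_v\rangle=\mathbb E_\nu[\mathbf 1_\sigma s_v]$. Moreover, $\|f^\nu\|^2\le\sum_\sigma\mu(\sigma)=1$. Let $\Phi(T)$ be the minimum of $\|f^\nu\|^2$ over $\mathcal E_T$.

Start with $T_0=\emptyset$. As long as some $T$ with $|T|\le m$ satisfies $\Phi(T_0\cup T)>\Phi(T_0)+\theta^2$, add it to $T_0$. This happens fewer than $\theta^{-2}$ times, so every set considered has at most $m_1$ nodes. Let $f^0$ attain $\Phi(T_0)$ for the final $T_0$. Define $p_{\sigma v}=\langle f^0_\sigma,s_v\rangle$, computed in $H_{T_0\cup\{v\}}$.

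Now take $|T|\le m$, and let $\nu$ attain $\Phi(T_0\cup T)$. The projection of $f^\nu$ onto $H_{T_0}$ is the tuple of a member of $\mathcal E_{T_0}$. These tuples form a convex set in which $f^0$ has least norm. Hence $\langle f^\nu,f^0\rangle\ge\|f^0\|^2$, and

$$\|f^\nu-f^0\|^2\le\|f^\nu\|^2-\|f^0\|^2\le\theta^2 .$$

Since spins are unit vectors, it follows that

$$\big|\mathbb E_\nu[\mathbf 1_\sigma s_v]-p_{\sigma v}\big|\le\theta\qquad\text{for all }\sigma\text{ and all }v\in T. \tag{5}$$

For every $T$, let $\mathcal D'_T$ consist of the marginals on $T$ of those $\nu\in\mathcal E_T$ that satisfy (5). This is a local system contained in $\mathcal D$, and we have just shown that it has order $m$. On a subset of $S$, its only member is the marginal of $\mu$.

Finally, let $v\notin S$. A member of $\mathcal E_{\{v\}}$ gives the point $(\sigma,\pm1)$ probability $(\mu(\sigma)\pm\mathbb E[\mathbf 1_\sigma s_v])/2$. Two members satisfying (5) therefore differ by at most $\theta$ at each point. Their total variation distance is at most $2^B\theta=1/a$, and the same holds for their marginals. □

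### 4.2 Graphs of bounded treewidth

**Theorem 3** *Fix $w\ge4$ and let $j=\lfloor w/2\rfloor-1$. Then $\mathrm{gap}_k(\mathcal T_w)=O((\log\log k/\log k)^{1/j})$.*

**Proof.** Put $B=2j+4$, so that $B\ge w+1$. For an integer $a\ge2$, put $R=2^{3B+1}a^2$ and $L=Ba^j$. We show that

$$k\ge(B+1)R^L\quad\text{implies}\quad\mathrm{gap}_k(\mathcal T_w)\le4B/a. \tag{6}$$

Since $\log((B+1)R^L)=O(a^j\log a)$, this proves the theorem.

Let $G\in\mathcal T_w$ and let $Y$ be $k$-local. Take a rooted tree decomposition with bags of size at most $B$ and an empty root. We may assume that each other bag arises from its parent by adding or removing one node. Each node is then added exactly once. List each bag as $(u_1,\ldots,u_n)$, oldest node first. Divide the positions into *blocks*

$$I_1=\{1,2,3,4\},\qquad I_i=\{2i+1,2i+2\}\quad(2\le i\le j+1).$$

Choose $r\in\mathbb Z_a$ uniformly. Working down the tree, we give each bag a chain of local systems

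$$\mathcal D^0\supseteq\mathcal D^1\supseteq\cdots\supseteq\mathcal D^n,$$

in which $\mathcal D^l$ $a$-pins $\{u_1,\ldots,u_l\}$. The chain depends only on the bag and on $r$. We also give the bag random spins whose distribution, given $r$, is the unique member of $\mathcal D^n_{\{u_1,\ldots,u_n\}}$.

The *cost* of a system is the number of successive applications of Lemma 7 by which it was obtained from $\mathcal D^0$. We check below that costs never exceed $L$. A system of cost $d$ can thus be taken to have order $(B+1)R^{L-d}$. We fix the choices in the lemma, so that equal inputs always give equal outputs.

*Adding a node.* Obtain $\mathcal D^{n+1}$ by applying Lemma 7 to $\mathcal D^n$ and the new bag. The new distribution extends the old one. Keep the old spins, and sample the new spin conditionally on them. This value is the *output spin* of the new node.

*Removing the node in position $p$.* Delete the node, its spin and $\mathcal D^p$, and renumber. The stated properties are preserved. Let $I_i$ be the block containing $p$, and let $q$ be its first position. If $i=j+1$, we now *rebuild from $q$*. If $i\le j$, we do so only when the number of removals from $I_i$ so far, on the path from the root, is congruent to $r$ modulo $a$.

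*Rebuilding from $q$.* Discard $\mathcal D^q,\ldots,\mathcal D^n$, if there are any. Recreate them from $\mathcal D^{q-1}$ by applying Lemma 7 to successive prefixes of the bag. Then couple the old spins to the new distribution, as follows.

- If $q=1$, the two distributions agree on the first $\min\{3,n\}$ nodes. Keep these spins and resample the others conditionally.
- If $q>1$, they agree on the first $q-1$ nodes. Keep these spins. Conditionally on them, change the spin in position $q$ with the least possible probability, and then resample the others. The overall probability of changing position $q$ is the total variation distance between the two marginals on the first $q$ nodes. It is at most $1/a$, because both marginals belong to $\mathcal D^{q-1}$.

*The costs.* Define the *increment* at position $l$ to be the cost of $\mathcal D^l$ minus that of $\mathcal D^{l-1}$. Adding and rebuilding produce increments equal to 1. Removing position $p$ merges the increments at $p$ and $p+1$, and shifts the later ones down. If $p$ is the last position, its increment simply disappears.

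We claim that, after each step, the increments in $I_i$ are at most $a^{j+1-i}$. In $I_{j+1}$ they equal 1, since every removal there is followed by a rebuild. For $i\le j$, at most $a-1$ removals from $I_i$ have occurred since that block was last rebuilt, or since the root. So each of its increments is a sum of at most $a$ terms, each equal to 1 or to a former increment of $I_{i+1}$. The claim follows by downward induction on $i$. All costs are therefore at most $Ba^j=L$.

*The errors.* Follow a node $u$ along a downward path of bags containing it. Its spin can change only in a rebuild. There are two cases.

First, the rebuild may follow the removal of an older node. There are at most $B-1$ such removals. One from $I_i$ with $i\le j$ causes a rebuild with probability $1/a$. One from $I_{j+1}$ leaves $u$ in the first position of that block, so its spin changes with probability at most $1/a$.

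Second, the rebuild may follow the removal of a younger node. This can affect $u$ only if both nodes were in the same block. In $I_1$, the node $u$ is then among the first three, and keeps its spin. In any other block, $u$ is in the first position $q$. The removals of older nodes divide the path into at most $B$ stretches. Within a stretch, $\mathcal D^{q-1}$ and the first $q$ nodes stay the same, so all rebuilds from $q$ produce the same $\mathcal D^q$. Only the first of them can alter the marginal on the first $q$ nodes. Each stretch therefore contributes probability at most $1/a$.

Hence the spin of $u$ in any given bag differs from its output spin with probability at most $2B/a$. Consider an edge $uv$ with $u$ older than $v$. The bag in which $v$ is added contains $u$, and there the two spins differ with probability $x_{uv}$. So the output cut contains $uv$ with probability at least $x_{uv}-2B/a$. Since $\mathrm{mc}(G,c)\ge c(E)/2$, we obtain

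$$c^Tx\le\mathrm{mc}(G,c)+(2B/a)\,c(E)\le(1+4B/a)\,\mathrm{mc}(G,c).$$

This proves (6). □

Theorems 1 and 3 together give (1), for both $\mathrm{gap}_k$ and $\mathrm{gap}_k^+$.

### 4.3 Excluding a complete graph

Let $\mathcal M_t$ be the family of $K_t$-minor-free graphs. Every proper minor-closed family is contained in some $\mathcal M_t$. Recall that $\mathrm{gap}_3(\mathcal M_5)=0$.

**Theorem 4** *For fixed $t\ge6$, we have $\mathrm{gap}_k(\mathcal M_t)=O((\log k)^{-1/(2t-2)})$ and $\mathrm{gap}_k^+(\mathcal M_t)=\Omega(1/\log k)$. For $t\ge10$, the lower bound improves to $\Omega((\log k)^{-1/(\lfloor t/2\rfloor-2)})$.*

**Proof.** The family $\mathcal M_t$ contains both $\mathcal A$ and $\mathcal T_{t-2}$. So Theorems 1 and 2 give the lower bounds.

Let $G\in\mathcal M_t$, and let $a$ be a positive integer. By [10, Theorem 9.1], there is a random set $X$, containing each node with probability at most $1/a$, such that $G-X$ has treedepth at most $d=O(a^{t-1})$. Suppose that $Y$ is $k$-local with $k\ge(d+1)2^{(3d+1)d}$.

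Given $X$, descend a rooted forest that witnesses the treedepth. At each node, apply Lemma 7 with $B=d$ to the system of its parent, or to $\mathcal D^0$ at a root, so as to 1-pin the node together with its ancestors. The distribution obtained extends that of the parent. We can therefore sample the spin of each node conditionally on those of its ancestors. Every edge $e$ of $G-X$ is then cut with probability exactly $x_e$.

Give the nodes of $X$ arbitrary spins. Overall, each edge $e$ of $G$ is cut with probability at least $x_e-2/a$. As before, the gap is at most $4/a$. The condition on $k$ allows us to take $a=\Omega((\log k)^{1/(2t-2)})$. □

## 5 Further Work

The two sides of (1) differ by a power of $\log\log k$. This comes from the factor $a^2$ in Lemma 7, and we do not know whether it is needed.

Theorem 3 also covers $4\le w\le7$, but our gadgets need bags of nine nodes, so we have no matching lower bound in these four cases. For $\mathcal M_t$ with $t$ large, the exponents in Theorem 4 differ by a factor of about four. The exact rate for apex graphs is open as well.

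Finally, Lemma 1 treats bicycle wheel and 2-circulant inequalities up to switching. It would be interesting to know whether Theorems 1 and 2 persist when these families are also closed under collapsing, the operation used in [13] to obtain minor-closed families of friendly graphs.
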